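\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Decentralized Stabilization of Underactuated Reaction-Diffusion Cascades via Sparse Actuation, Uniformly in the Domain Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear cascades of $m$ reaction-diffusion equations on an interval, with internal control in the first equation only. The coefficients are time-independent, bounded and measurable, and the diffusion coefficients may be distinct. Given a decay rate $\delta\ge1$, the interval is divided into cells of length between $\delta^{-1/2}$ and $h$. Actuators are grouped in clusters of width of order $\delta^{-1/2}$, on which the cascade couplings must keep their sign and stay away from zero. For $\delta\ge\log h$, we show that $4m$ actuators per cell, placed at its two ends, achieve the rate $\delta$ through a static feedback in which each cell uses only its own state. Each gain is obtained from a Sylvester equation on a single cell. The overshoot is at most $\delta^{m-1}e^{Ch\sqrt\delta}$, regardless of the length of the interval. The same bound is reached, with no upper restriction on $h$, by a time-periodic decentralized output feedback with $2m$ actuators and $2m$ sensors per cell, where only the last state is measured. For constant coefficients, boundary conditions common to all states, equal cells and large $\delta$, the logarithm of this bound has optimal order among all controllers with the same number of actuators.
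\end{abstract}

\section{Introduction}

In many coupled parabolic systems only one state can be actuated, and the others must be steered through the reaction term. The controllability of such systems is surveyed in \cite{survey}, and cascades with one distributed control are treated in \cite{GBdT}. On a fixed bounded domain, stabilizability is decided by the Fattorini--Hautus test \cite{BT}. Kitsos and Fridman \cite[Th.~1]{KF} gave a constructive design for constant-coefficient cascades with distinct diffusion coefficients. It reaches any decay rate $\delta$, and it is scalable in the sense that only one matrix inequality of size $m$ has to be solved.

Other features of that design still depend on the number $N$ of slow modes, which is of order $L\sqrt\delta$ on an interval of length $L$ when $\delta$ is large. It uses $N$ actuators and inverts an $N\times N$ matrix. Each input depends on the state over the whole interval, and no bound on the overshoot that is uniform in $L$ is given. Later designs cover semilinear cascades of three equations \cite{KKF}, heat-heat cascades \cite{LPT} and abstract parabolic systems \cite{BH}. The dependence of the overshoot on $\delta$ is studied in \cite{X,XXZ1,XXZ2}. These works also concern centralized feedback on a fixed domain.

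For large domains, the spatial decomposition method \cite{FB,AT} gives local controllers. It requires actuators so closely spaced that diffusion dominates the reaction between them. The heat equation is null controllable from thick sets at a cost independent of the size of the domain \cite{EV}, with controls that are infinite-dimensional and centralized. Approximate localization of optimal controllers is studied in \cite{BPD,ZM}, and conditions for their exact decentralization in \cite{MCJ}. Closest to our actuator placement, Grigoriev, Cross and Schuster \cite{GCS} observed that a scalar coupled map lattice can be controlled from sparse sites if these are grouped in pairs. Grigoriev and Handel \cite{GH} found that the transient amplification under localized control grows exponentially with the system size. We know of no earlier result that combines arbitrarily sparse internal actuators, an arbitrary decay rate, no communication and bounds independent of $L$.

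In this work we obtain these properties together for underactuated cascades. The coefficients may be any bounded measurable functions of $x$, provided the cascade couplings are nondegenerate where the actuators and sensors sit. We divide the domain into cells of length between $\delta^{-1/2}$ and $h$, and use clusters of $2m$ actuators of width of order $\delta^{-1/2}$. The contributions are the following.
\begin{enumerate}
\item For $\delta\ge\max\{1,\log h\}$, two clusters per cell give a static, fully decentralized feedback with overshoot at most $\delta^{m-1}e^{Ch\sqrt\delta}$. The design, the gains and the overshoot are all independent of $L$.
\item For all $\delta\ge1$ and all $h\ge\delta^{-1/2}$, one cluster of actuators and one cluster of sensors per cell give a time-periodic, finite-dimensional, decentralized output feedback with the same bound.
\item For the plants of \cite{KF}, with $L\ge1$ and $\delta$ large, any $r$ actuators lead to an overshoot of at least $c\max\{\delta^{m-1},e^{cL\sqrt\delta/r}\}$. Moreover, periodic arrays with fewer than $2m$ actuators per cell cannot give uniform bounds for all cascades.
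\end{enumerate}
Every plant of \cite[Th.~1]{KF} is covered. Our hypothesis on the shape functions is different: we prescribe their placement, whereas \cite{KF} assumes that a modal matrix is invertible.

Several tools are borrowed. The high-gain scaling is classical and is used for cascades in \cite{KKF}. The zero counting in Lemma~\ref{lem:cluster} comes from disconjugacy theory \cite{Coppel}. The static law is related to eigenvector assignment \cite{Moore}, to feedbacks built from several elliptic liftings \cite{Munteanu}, to inverse-Gramian Lyapunov functions \cite{Komornik} and to determining functionals \cite{AT}. The periodic law uses power series as in the flatness approach \cite{MRR}, together with generalized hold functions \cite{Kabamba}. The main new step is to build the feedback from solutions that the clusters confine exactly to one cell, and to show that finitely many of them detect every slowly varying state.

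Section~\ref{sec:problem} states the problem. Sections~\ref{sec:static} and~\ref{sec:output} present the two controllers, in Theorems~\ref{thm:static} and~\ref{thm:output}. Section~\ref{sec:limits} gives the lower bounds and comments on boundary actuation. An example and conclusions follow. The theorems are proved in the appendices.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ for $L^2$ norms and operator norms. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and a star denotes the adjoint. Vectors or matrices are stacked by $\col$. Logarithms are natural.

\section{Problem Statement and Requirements}\label{sec:problem}

For $t>0$ and $x\in(0,L)$, consider
\begin{equation}\label{sys}
z_t=(D(x)z_x)_x+Q(x)z+B\sum_{j=1}^r b_j(x)u_j(t),\qquad z(0,\cdot)=z^0\in L^2(0,L;\mathbb R^m),
\end{equation}
where $D=\diag\{d_1,\dots,d_m\}$, $Q=(q_{i,j})$ and $B=\col\{1,0,\dots,0\}$. At each endpoint, each state satisfies either $z_i=0$ or $d_i\partial_xz_i=\gamma z_i$. The real number $\gamma$ may depend on the state and on the endpoint. Solutions are understood in the mild sense.

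\begin{assumption}\label{as:coef}
The coefficients are real and measurable, and $q_{i,j}=0$ for $i>j+1$. For some $\Lambda\ge\sqrt{2m}$, we have $\Lambda^{-1}\le d_i\le\Lambda$, $|q_{i,j}|\le\Lambda$ and $|\gamma|\le\Lambda$.
\end{assumption}

\begin{assumption}\label{as:cells}
The decay rate satisfies $\delta\ge1$. The interval $(0,L)$ is partitioned into intervals $J_1,\dots,J_\nu$, called cells, with $\delta^{-1/2}\le|J_k|\le h$.
\end{assumption}

\begin{definition}\label{def:cluster}
A \emph{cluster of width $w$} is an interval $\omega$ of length $w$, together with $2m$ shape functions $b_1,\dots,b_{2m}\ge0$, such that:
\begin{enumerate}
\item the $b_j$ vanish outside successive nonoverlapping subintervals of $\omega$;
\item $\|b_j\|=1$ and $\int b_j\,dx\ge\sqrt w/\Lambda$;
\item on $\omega$, each $q_{i+1,i}$ has constant sign and $|q_{i+1,i}|\ge1/\Lambda$.
\end{enumerate}
\end{definition}

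The normalized indicator functions of $2m$ equal parts of $\omega$ satisfy the first two conditions. For constant $Q$ and $\Lambda$ large, the third is the controllability assumption of \cite{KF}. Away from the clusters, the couplings may vanish or change sign.

\begin{problem}\label{prob}
Find a control law in which the inputs of each cell use only measurements from that cell, and for which all solutions satisfy
\begin{equation}\label{goal}
\|z(t,\cdot)\|+\delta^{-1}|u(t)|\le\ell e^{-\delta t}\|z^0\|,\qquad t\ge0,
\end{equation}
with an overshoot $\ell$ independent of $L$ and $\nu$.
\end{problem}

We use the differential expressions $\cA\phi=(D\phi')'+Q\phi$ and $\cA^\top v=(Dv')'+Q^\top v$. The Cauchy data of $\phi$ are $[\phi]=\col\{\phi,D\phi'\}$, and solutions of differential equations in $x$ have $[\phi]\in H^1$. We write \eqref{sys} as $\dot z=Az+\cB u$, where $A=A_0+Q$ and $A_0$ is the self-adjoint diffusion operator with the given boundary conditions. The input operator of a single cluster is denoted by $\cB_\omega$. It is an isometry, and $\cB_\omega^*v=\col\{\int b_jv_1\,dx\}_{j=1}^{2m}$.

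\section{Internal Stabilization by Static Feedback}\label{sec:static}

We first rescale the system and solve a stationary control problem on one cell. We then construct solutions of a Sylvester equation that are supported in that cell, and use them to define the feedback.

\subsection{Scaling and the Cell Problem}

Set $\tilde t=\delta t$, $\tilde x=\sqrt\delta\,x$, and
\begin{equation}\label{scaling}
\tilde z_i=\delta^{i-1}\delta^{-1/4}z_i,\qquad \tilde b_j=\delta^{-1/4}b_j,\qquad \tilde u=u/\delta .
\end{equation}
The new system has the form \eqref{sys}, with boundary coefficients $\gamma/\sqrt\delta$ and reaction coefficients $\tilde q_{i,j}=\delta^{i-j-1}q_{i,j}$. The subdiagonal is unchanged and Assumption~\ref{as:coef} still holds. Clusters of width $\varepsilon/\sqrt\delta$ become clusters of width $\varepsilon$. The cells now have lengths in $[1,H]$, where
\[
H:=h\sqrt\delta .
\]
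Since $\|z\|\le\|\tilde z\|\le\delta^{m-1}\|z\|$, estimate \eqref{goal} with $\ell=\delta^{m-1}e^{Ch\sqrt\delta}$ follows from
\begin{equation}\label{goal1}
\|\tilde z(\tilde t,\cdot)\|+|\tilde u(\tilde t)|\le e^{CH}e^{-\tilde t}\|\tilde z^0\|.
\end{equation}
\emph{All lemmas and control laws below are written in the scaled variables, with the tildes dropped. The theorems are stated in the original variables.} In particular, the scaled coefficients satisfy
\begin{equation}\label{qsmall}
|q_{i,j}|\le\Lambda\delta^{i-j-1},\qquad j\ge i-1 .
\end{equation}

The scaled domain has length at least $1$. The trace inequality therefore gives $\beta_0\ge0$, depending only on $\Lambda$, such that $\langle A_0\psi,\psi\rangle\le\beta_0\|\psi\|^2-\|\psi'\|^2/(2\Lambda)$ on the domain of $A$. With $\beta:=\beta_0+m\Lambda$ we obtain
\begin{equation}\label{energy}
\Re\langle A\psi,\psi\rangle\le\beta\|\psi\|^2-\frac{\|\psi'\|^2}{2\Lambda},\qquad
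\|e^{\zeta A}\|\le e^{\beta|\zeta|}\quad(\Re\zeta>0).
\end{equation}
For the second bound, note that the semigroup is analytic in the right half-plane and that $\Re\langle\zeta A\psi,\psi\rangle\le\beta|\zeta|\|\psi\|^2$ there.

The constants $\varepsilon_1,C_1,C_2,\dots$ below depend only on $m$ and $\Lambda$. The first lemma shows that $2m$ averages of the first component determine all the Cauchy data of an adjoint solution.

\begin{lemma}\label{lem:cluster}
There exist $\varepsilon_1\in(0,1/2]$ and $C_1\ge1$ with the following property. Let $\omega$ be a cluster of width $\varepsilon\le\varepsilon_1$, and set
\begin{equation}\label{rho}
\rho:=(\varepsilon_1/\varepsilon)^2 .
\end{equation}
If $s\in\mathbb C$, $|s|\le\rho$ and $(s-\cA^\top)v=\psi$ on $\omega$, then
\[
\sup_\omega|[v]|\le C_1\rho^m\big(|\cB_\omega^*v|+\|\psi\|_{L^2(\omega)}\big).
\]
\end{lemma}

\begin{IEEEproof}
Map $\omega$ onto $(0,1)$ by an increasing affine change of variable, and put
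\[
g_{2i-1}=\varepsilon^{2i-2}v_i,\qquad g_{2i}=\varepsilon^{2i-1}d_i\partial_xv_i,\qquad \hat b_j=\sqrt\varepsilon\,b_j .
\]
On $(0,1)$ we have $\|\hat b_j\|=1$, $\int\hat b_j\ge1/\Lambda$, and
\begin{equation}\label{chain}
g_l'=a_lg_{l+1}+f_l\quad(l<2m),\qquad g_{2m}'=f_{2m}.
\end{equation}
Here $a_{2i-1}=1/d_i$, $a_{2i}=-q_{i+1,i}$, $f_{2i-1}=0$, and
\[
f_{2i}=\varepsilon^2sg_{2i-1}-\sum_{j\le i}\varepsilon^{2(i-j+1)}q_{j,i}\,g_{2j-1}-\varepsilon^{2i}\psi_i .
\]
Each $a_l$ has constant sign, and $1/\Lambda\le|a_l|\le\Lambda$.

We claim that, for all such $a_l,\hat b_j$ and every $f\in L^2$, the solutions of \eqref{chain} satisfy
\begin{equation}\label{claim}
\|g\|_\infty\le C\Big(\max_j\Big|\int_0^1\hat b_jg_1\Big|+\|f\|\Big),\qquad C=C(m,\Lambda).
\end{equation}
It suffices to treat real $g$ and $f$. If the claim fails, there is a sequence of data with $\|g\|_\infty=1$ along which the bracket tends to zero. The functions $g$ are bounded in $H^1$. Along a subsequence, $g$ converges uniformly, $a_l$ converges weakly-$*$, $\hat b_j$ converges weakly, and the endpoints of the subintervals converge. The limits $a_l$ have constant sign and $|a_l|\ge1/\Lambda$. The limits $\hat b_j$ are nonnegative and nonzero, and they vanish outside successive nonoverlapping intervals. The limit $g$ is nonzero, solves \eqref{chain} with $f=0$, and satisfies $\int\hat b_jg_1=0$ for all $j$.

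Hence $g_1$ has a zero in the interior of each of the $2m$ intervals. Between two zeros of $g_l$, the integral of $a_lg_{l+1}$ vanishes, so $g_{l+1}$ has a zero strictly between them. Thus $g_l$ has at least $2m+1-l\ge1$ zeros. The function $g_{2m}$ is constant, hence zero. Then $g_{2m-1}$ is constant, hence zero, and so on. This gives $g=0$, a contradiction, and \eqref{claim} follows.

In our case $\|f\|\le C\varepsilon_1^2\|g\|_\infty+\|\psi\|_{L^2(\omega)}$. For small $\varepsilon_1$, the first term is absorbed by the left side of \eqref{claim}. Finally, $\int_0^1\hat b_jg_1=\varepsilon^{-1/2}\int_\omega b_jv_1$, $|[v]|\le\varepsilon^{1-2m}|g|$ and $\varepsilon^{-2m}=\varepsilon_1^{-2m}\rho^m$.
\end{IEEEproof}

From now on, clusters have width $\varepsilon\le\varepsilon_1$ and $\rho$ is given by \eqref{rho}. Narrow clusters thus correspond to large $\rho$.

\begin{lemma}\label{lem:cell}
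Let the cell $J$ contain a cluster $\omega$. For $|s|\le\rho$ and $f\in L^2(J;\mathbb C^m)$, the problem
\begin{equation}\label{cell}
(s-\cA)\phi-\cB_\omega u=f\ \text{ on }J,\qquad [\phi]=0\ \text{ at both ends of }J,
\end{equation}
has a unique solution $\phi=X(s)f$, $u=U(s)f$. The operators $X(s)$ and $U(s)$ are holomorphic near the disc $|s|\le\rho$ and real for real $s$. On this disc,
\[
\|X(s)\|,\ \|U(s)\|\le G:=e^{C_2\rho H}.
\]
\end{lemma}

\begin{IEEEproof}
The solutions of $(s-\cA^\top)v=0$ on $J$ form a space of dimension $2m$, with a basis that is entire in $s$. By Lemma~\ref{lem:cluster}, $\cB_\omega^*$ is injective on this space, hence bijective onto $\mathbb C^{2m}$. So there is a unique $m\times2m$ matrix solution $\Psi(s,\cdot)$ with $\cB_\omega^*\Psi=I_{2m}$. It is holomorphic in $s$ and real for real $s$.

Given $u$, let $\phi$ solve the differential equation in \eqref{cell} with $[\phi]=0$ at the left end. Integration by parts gives
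\[
u+\int_J\Psi^\top f\,dx=\big((D\Psi')^\top\phi-\Psi^\top D\phi'\big)\big|_{\text{right end}} .
\]
The square matrix $[\Psi]$ is invertible. Therefore $[\phi]$ vanishes at the right end if and only if
\begin{equation}\label{U}
u=U(s)f:=-\int_J\Psi(s,x)^\top f(x)\,dx .
\end{equation}
The first-order systems for $[\Psi]$ and $[\phi]$ have coefficients bounded by $C\rho$. Lemma~\ref{lem:cluster} and Gronwall's inequality bound $\Psi$, then $u$, then $\phi$. Since $\rho,H\ge1$, the bounds take the stated form.
\end{IEEEproof}

The extension of $X(s)f$ by zero belongs to the domain of $A$, whatever the boundary conditions are. This is what makes a design on separate cells possible. Both controllers will use the integer
\begin{equation}\label{n}
n:=\lceil\log(4\rho G)\rceil ,
\end{equation}
which is at most $C(m,\Lambda,\varepsilon)H$.

\subsection{A Local Sylvester Equation}

Suppose that the cell $J_k$ contains two clusters, adjacent to its left and right endpoints. Denote their input operators by $\cB_-$ and $\cB_+$, and let $\cB_k=(\cB_-\ \ \cB_+)$. Let $X,U$ be the operators of Lemma~\ref{lem:cell} for the right cluster. With the nodes $s_i=-\frac\rho{16}(1+\frac in)$, $i=1,\dots,n$, define
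\begin{equation}\label{PhiY}
\Phi_k=\big(X(s_1)\cB_-\ \cdots\ X(s_n)\cB_-\big),\qquad
Y_k=\begin{pmatrix}I_{2m}&\cdots&I_{2m}\\U(s_1)\cB_-&\cdots&U(s_n)\cB_-\end{pmatrix}.
\end{equation}
Thus $\Phi_k$ maps $\mathbb R^{2mn}$ into $L^2(J_k;\mathbb R^m)$. Each of its columns is a profile that the left cluster creates and the right cluster cancels. By \eqref{cell},
\begin{equation}\label{sylv}
A\Phi_k+\cB_kY_k=\Phi_kS,\qquad S:=\diag\{s_1I_{2m},\dots,s_nI_{2m}\}.
\end{equation}

We shall show that these profiles detect all slowly varying functions on the cell. Put $\eta:=1/(2\Lambda(\beta+1))$. We need an interpolation inequality that involves no boundary conditions.

\begin{lemma}\label{lem:interp}
Let $J$ be an interval of length at least $1$ and let $\psi\in H^1(J;\mathbb R^m)$. Suppose that $\cA^\top\xi_0=-\psi$ and $\cA^\top\xi_p=\xi_{p-1}$ on $J$ for $p=1,\dots,m+1$. Then
\[
\|\psi\|^2\le\tfrac\eta2\|\psi'\|^2+C_3\|\xi_{m+1}\|^2 .
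\]
\end{lemma}

\begin{IEEEproof}
Cover $J$ by unit subintervals so that almost every point lies in at most two of them. It then suffices to prove the inequality on $(0,1)$ with $\eta/4$ in place of $\eta/2$.

If this fails, there is a sequence of coefficients and functions with $\|\psi\|=1$, $\|\psi'\|^2\le4/\eta$ and $\|\xi_{m+1}\|\to0$. Divide all the functions by $\max\{1,\max_p\|[\xi_p]\|_\infty\}$. Then $\psi$ and all $[\xi_p]$ are bounded in $H^1$. Along a subsequence they converge uniformly, and the limits are not all zero. We may also assume that $D^{-1}$ and $Q$ converge weakly-$*$, and the limit of $D^{-1}$ is invertible. The first-order systems for the $[\xi_p]$ pass to the limit. In the limit $\xi_{m+1}=0$, so these systems give successively $[\xi_{m+1}]=0,\dots,[\xi_0]=0$ and $\psi=0$. This is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:det}
There exists $\rho_0=\rho_0(m,\Lambda)\ge32$ such that, if $\rho\ge\rho_0$ and $h\le e^\delta$, then
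\begin{equation}\label{det}
\|\psi\|^2\le\eta\|\psi'\|^2+4(8e)^{2n}|\Phi_k^*\psi|^2\qquad\text{for all }\psi\in H^1(J_k;\mathbb R^m).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that $\|\psi\|=1$ and $|\Phi_k^*\psi|\le\frac12(8e)^{-n}$. For $|s|\le\rho$, let $v(s)$ solve
\[
(s-\cA^\top)v=\psi\ \text{ on }J_k,\qquad \cB_+^*v=0 .
\]
It is obtained by correcting the solution of a Cauchy problem with the matrix $\Psi$ of the right cluster, so $[v(s)]$ is holomorphic in $s$. Integration by parts in \eqref{cell} gives $\int v(s)^\top f=\int\psi^\top X(s)f$ for all $f$. Consequently $\|v(s)\|\le G$. Moreover, the function $F(s):=\cB_-^*v(s)$ satisfies $|F|\le G$ and $\col\{F(s_i)\}_{i=1}^n=\Phi_k^*\psi$.

The aim is to replace the bound $G$ on $v$, in a smaller disc, by a bound independent of $H$.

\emph{Step 1: Cauchy data.} Let $|s|\le\rho/8$. The nodes have spacing $\rho/(16n)$, and $|s-s_i|\le\rho/4$. Hence the moduli of the Lagrange basis polynomials at $s$ have sum at most
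\[
\sum_{i=1}^n\frac{(4n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n .
\]
By Hermite's formula on the circle of radius $\rho$ and by \eqref{n}, the interpolation error for $F$ is at most $\frac87G(\frac27)^n\le\frac12$. Thus $|F(s)|\le1$. Applying Lemma~\ref{lem:cluster} to both clusters, we find
\begin{equation}\label{ends}
|[v(s)]|\le M:=2C_1\rho^m\quad\text{at both ends of }J_k,\qquad |s|\le\rho/8 .
\end{equation}

\emph{Step 2: away from the real axis.} Put $\kappa=m\Lambda+1$ and $\sigma=\kappa/\delta$. Let $|s|\le\rho/8$ and $|\Im s|\ge\sigma$. Set
\[
\theta=\min\{1,|\Im s|/\kappa\}\in[1/\delta,1],\qquad \Theta=\diag\{1,\theta^{-1},\dots,\theta^{1-m}\}.
\]
By \eqref{qsmall}, each entry $\theta^{i-j}q_{i,j}$ of $\Theta^{-1}Q\Theta$ has modulus at most $\Lambda\theta$. The function $\hat v=\Theta v$ solves
\[
s\hat v-(D\hat v')'-(\Theta^{-1}Q\Theta)^\top\hat v=\Theta\psi .
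\]
Take the imaginary part of the inner product with $\hat v$. Since $|\Im s|-m\Lambda\theta\ge\theta$, estimate \eqref{ends} yields
\[
\theta\|\hat v\|^2\le\theta^{1-m}\|\hat v\|+2\theta^{2-2m}M^2 .
\]
Therefore $\|v\|\le\|\hat v\|\le3M\theta^{-m}$, that is,
\begin{equation}\label{off}
\|v(s)\|\le3M\max\{1,\kappa/|\Im s|\}^m .
\end{equation}

\emph{Step 3: near the real axis.} Let $\rho\ge64\kappa$ and $R=\rho/32$. The rectangle $|\Re s|\le2R$, $|\Im s|\le\sigma$ lies in the disc $|s|\le\rho/8$. On its boundary,
\[
\log\|v(s)\|\le\log(3M\delta^m)+2\log G\;\frac{\cosh(\Re s/\sigma)\cos(\Im s/\sigma)}{\cosh(2R/\sigma)} .
\]
On the horizontal sides this follows from \eqref{off}. On the vertical sides it follows from $\|v\|\le G$ and $\cos1>1/2$. The left side is subharmonic and the right side is harmonic, so the inequality holds in the whole rectangle.

Since $h\le e^\delta$, we have $H\le e^{2\delta}$. For $|\Re s|\le R$, the last term is thus at most
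\[
4C_2\rho He^{-R/\sigma}\le4C_2\rho\,e^{\delta(2-\rho/(32\kappa))}\le4C_2\rho\,e^{2-\rho/(32\kappa)} .
\]
This is at most $1$ when $\rho_0$ is large. In the rectangle we also have $\delta\le\kappa/|\Im s|$. Hence \eqref{off} holds, with $3eM$ in place of $3M$, at all nonreal points of the disc $|s|\le R$.

\emph{Step 4: Taylor coefficients.} On $|s|=R$ we have $|1-s^2/R^2|=2|\Im s|/R$. As $R\ge\kappa$, the holomorphic function $(1-s^2/R^2)^mv(s)$ has norm at most $3e2^mM$ on this circle, and hence inside it. It follows that $\|v(s)\|\le3e(8/3)^mM$ for $|s|\le R/2$.

Write $v(s)=\sum_p\xi_ps^p$. Since $M=2C_1\rho^m$, Cauchy's estimate gives $\|\xi_{m+1}\|\le C_4/\rho$. The coefficients $\xi_p$ satisfy the equations of Lemma~\ref{lem:interp}, so
\[
1\le\tfrac\eta2\|\psi'\|^2+C_3C_4^2\rho^{-2}.
\]
For large $\rho_0$ the last term is at most $1/2$. Then $1\le\eta\|\psi'\|^2$, which proves \eqref{det}.
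\end{IEEEproof}

\subsection{Proportional-Type Controller and Main Result}

Let $u^k\in\mathbb R^{4m}$ collect the inputs of the cell $J_k$. With $\alpha:=4(\beta+1)(8e)^{2n}$, the control law is
\begin{equation}\label{law}
u^k(t)=Y_k\big(\alpha^{-1}I_{2mn}+\Phi_k^*\Phi_k\big)^{-1}\int_{J_k}\Phi_k(x)^\top z(t,x)\,dx .
\end{equation}
Each cell fits its own state by the columns of $\Phi_k$, in the sense of regularized least squares. It then applies the inputs that correspond to this fit in \eqref{sylv}.

\begin{theorem}\label{thm:static}
There exists $\varepsilon_0=\varepsilon_0(m,\Lambda)>0$ and, for each $\varepsilon\in(0,\varepsilon_0]$, a constant $C=C(m,\Lambda,\varepsilon)$ with the following property. Let Assumptions~\ref{as:coef} and~\ref{as:cells} hold, and let $\delta\ge\log h$. Suppose that each cell contains two clusters of width $\varepsilon/\sqrt\delta$, one adjacent to each of its endpoints. Then the static decentralized law \eqref{law}, expressed in the original variables through \eqref{scaling}, gives \eqref{goal} with
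\begin{equation}\label{ell}
\ell=\delta^{m-1}e^{Ch\sqrt\delta}.
\end{equation}
The gain of a cell depends only on $m,\Lambda,\varepsilon,\delta,h$ and on the coefficients and shape functions in that cell.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:static}.
\end{IEEEproof}

The design requires only linear ODEs on one cell and the inversion of matrices of size at most $2mn$. If the cells are identical, a single gain serves domains of every length. Cells can be added or modified, within the same bounds, without redesigning the others.

\begin{remark}
The condition $\delta\ge\max\{1,\log h\}$ excludes no decay rate and no spacing. For a smaller target rate, one applies the theorem with the rate $\max\{1,\log h\}$, and the overshoot is again independent of $L$. In particular, for the plants of \cite{KF} on long intervals, every rate can be reached with an arbitrarily small number of actuators per unit length.
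\end{remark}

\section{Internal Stabilization by Output Feedback}\label{sec:output}

We now allow the law to be periodic in time. Each cell contains one cluster of actuators and one cluster of sensors, both located anywhere in the cell. The sensor shapes $c_j$ satisfy Definition~\ref{def:cluster}, and they measure $y_j=\int c_jz_m\,dx$. We write $y=\mathcal Cz$.

\subsection{Local Hold Functions}

Let $X(s)$ and $U(s)$ now denote the direct sums, over all cells, of the operators of Lemma~\ref{lem:cell}. Then
\begin{equation}\label{bezout}
(s-A)X(s)-\cB U(s)=I,\qquad |s|\le\rho .
\end{equation}
Their Taylor coefficients $X_p,U_p$ at $s=0$ are block diagonal and have norm at most $G\rho^{-p}$.

Put $T=n$ and $\tau=n/\rho$. Let $P_l$ be the Legendre polynomials on $[0,1]$, normalized by $P_l(1)=1$. For $t\in[0,\tau]$, define
\[
\chi_p(t)=\frac{(-1)^p}{\tau^{p+1}}\sum_{l=0}^{n-1}(2l+1)P_l^{(p)}(0)P_l(t/\tau),\qquad K(t)=\sum_{p=0}^{n-1}\chi_p(t)U_p .
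\]

\begin{lemma}\label{lem:hold}
If $\rho\ge e^{3\beta+8}$, then $\|K(t)\|\le Gn^2e^n/\tau$, and the operator
\[
E:=e^{TA}+\int_0^\tau e^{(T-t)A}\cB K(t)\,dt
\]
satisfies $\|E\|\le e^{-(\beta+4)n}$.
\end{lemma}

\begin{IEEEproof}
We have $|P_l|\le1$ on $[0,1]$ and, for $p\le l<n$,
\[
|P_l^{(p)}(0)|=\frac{(l+p)!}{p!\,(l-p)!}\le\frac{n^{2p}}{p!}.
\]
Hence $|\chi_p|\le(n^2/\tau)^{p+1}/p!$. Since $n^2/(\tau\rho)=n$, the bound on $K$ follows. By orthogonality of the $P_l$,
\begin{equation}\label{moments}
\int_0^\tau\chi_p(t)g(t)\,dt=(-1)^pg^{(p)}(0)\qquad\text{for all polynomials $g$ of degree less than $n$}.
\end{equation}

Because $A$ is closed, we may compare coefficients in \eqref{bezout}. This gives $I=-AX_0-\cB U_0$ and $X_{p-1}=AX_p+\cB U_p$ for $p\ge1$. By induction,
\begin{equation}\label{identity}
e^{TA}+\sum_{p=0}^{n-1}A^pe^{TA}\cB U_p=-A^ne^{TA}X_{n-1}.
\end{equation}
Cauchy's estimate on the disc $|\zeta-T|<T$ and \eqref{energy} give $\|A^pe^{TA}\|\le p!\,T^{-p}e^{2\beta T}$. For $0\le t\le\tau=T/\rho$ we therefore have
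\[
e^{(T-t)A}=\sum_{p=0}^{n-1}\frac{(-t)^p}{p!}A^pe^{TA}+W(t),\qquad \|W(t)\|\le2e^{2\beta n}\rho^{-n}.
\]
By \eqref{moments} and \eqref{identity}, $E=-A^ne^{TA}X_{n-1}+\int_0^\tau W(t)\cB K(t)\,dt$. Using $\|\cB\|=1$, $n!\le n^n$ and $2n^2\le e^{2n}$, we obtain
\[
\|E\|\le G(\rho+2n^2e^n)(e^{2\beta}/\rho)^n\le G(\rho+1)e^{-(\beta+5)n}.
\]
The conclusion follows from \eqref{n}.
\end{IEEEproof}

\subsection{Main Output-Feedback Result}

Consider the pair $(A^*,\mathcal C^*)$ and reverse the order of the components. The resulting system satisfies Assumption~\ref{as:coef}, its subdiagonal consists of the same functions, and the sensors become actuators in its first equation. Lemmas~\ref{lem:cluster}, \ref{lem:cell} and~\ref{lem:hold} therefore apply to it. They provide a block diagonal $\tilde K(t)$ such that $\tilde K(t)$ and
\[
\tilde E:=e^{TA^*}+\int_0^\tau e^{(T-t)A^*}\mathcal C^*\tilde K(t)\,dt
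\]
obey the bounds of Lemma~\ref{lem:hold}. With $t_i=(2i+1)T$, $i\ge0$, the control law is
\begin{equation}\label{law2}
u(t_i+t)=-\int_0^\tau K(t)\tilde K(t')^*\,y(t_i-t')\,dt',\qquad 0\le t\le\tau,
\end{equation}
and $u=0$ at all other times.

The kernel in \eqref{law2} is block diagonal, with one $2m\times2m$ polynomial block per cell. Each cell stores only the $2mn$ moments $\int_0^\tau\chi_p(t')y_j(t_i-t')\,dt'$ of its own outputs. The cells share a clock and exchange no data.

\begin{theorem}\label{thm:output}
There exists $\varepsilon_0=\varepsilon_0(m,\Lambda)>0$ and, for each $\varepsilon\in(0,\varepsilon_0]$, a constant $C=C(m,\Lambda,\varepsilon)$ with the following property. Let Assumptions~\ref{as:coef} and~\ref{as:cells} hold. Suppose that each cell contains a cluster of actuators and a cluster of sensors, both of width $\varepsilon/\sqrt\delta$. Then the periodic decentralized output feedback \eqref{law2}, expressed in the original variables, gives \eqref{goal} with the overshoot \eqref{ell}.
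\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:output}.
\end{IEEEproof}

\section{Limits of Internal and Boundary Stabilization}\label{sec:limits}

In this section we use the original variables and the plants of \cite{KF}. Thus $D$ and $Q$ are constant, $Q$ has the cascade form, and all states satisfy the same boundary conditions
\begin{equation}\label{common}
\gamma_{11}z(t,0)+\gamma_{12}z_x(t,0)=\gamma_{21}z(t,L)+\gamma_{22}z_x(t,L)=0,\qquad(\gamma_{i1},\gamma_{i2})\ne(0,0).
\end{equation}
We call $\ell$ \emph{achievable} at rate $\delta$ if, for every $z^0$, some control satisfies \eqref{goal}. This control may be centralized or open-loop.

\begin{theorem}\label{thm:lower}
(i) There exist $c,\delta_0>0$, depending only on $D$, $Q$ and the $\gamma_{ij}$, with the following property. For $L\ge1$, $\delta\ge\delta_0$ and any $r\ge1$ shape functions in $L^2(0,L)$, every achievable $\ell$ satisfies
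\[
\ell\ge c\max\big\{\delta^{m-1},\ e^{cL\sqrt\delta/r}\big\}.
\]

(ii) For every constant $D$ and every $h>0$, there is a constant cascade matrix $Q$ with $q_{i+1,i}=1$ for which the following holds. Fix fewer than $2m$ shape functions supported in $[0,h]$, and repeat them in each of $\nu$ cells of length $h$. Then there is $c'>0$ such that, for all large $\nu$, every $\ell$ achievable at a rate $\delta\ge1$ satisfies $\ell\ge c'\nu$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

With equal cells, $h=4mL/r$ in Theorem~\ref{thm:static} and $h=2mL/r$ in Theorem~\ref{thm:output}. Under the hypotheses of these theorems and of part (i), the upper and lower bounds on $\log\ell$ are both of the order
\[
(m-1)\log\delta+L\sqrt\delta/r,
\]
up to an additive constant. Decentralization therefore does not change the order of $\log\ell$. If $h\sqrt\delta$ stays bounded, the number of actuators has the same order as in \cite{KF}, and $\ell$ itself has the optimal order $\delta^{m-1}$. Part (ii) shows that, for periodic arrays, the number $2m$ of actuators in Theorem~\ref{thm:output} cannot be lowered. We do not claim that $4m$ is minimal for static laws.

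\begin{remark}
Boundary control of the first state cannot replace the internal actuators in general. Take $L=\pi$, Dirichlet conditions, the input $z_1(t,\pi)=u(t)$, and
\[
D=\diag\{1,2\},\qquad Q=\begin{pmatrix}6&-5\\4&-2\end{pmatrix},\qquad
\psi(x)=\begin{pmatrix}4\sin x+2\sin2x\\-5\sin x-\sin2x\end{pmatrix}.
\]
Then $D\psi''+Q^\top\psi=0$, $\psi(0)=\psi(\pi)=0$ and $\psi_1'(\pi)=0$. Hence $\langle z(t,\cdot),\psi\rangle$ is constant for every input, and the solution starting from $\psi$ cannot decay. On the other hand, $\frac12(Q+Q^\top)-D\diag\{8,1\}+I_2$ is negative definite. So \cite[Assumption~3]{KF} holds with gain $k_Q=8$ and rate $1$. The boundary stabilization result \cite[Th.~2]{KF} thus needs an additional hypothesis, which excludes such slow eigenvalues shared by two spatial modes.
\end{remark}

\section{Example}

Consider the internal stabilization example of \cite{KF} on an interval of arbitrary length:
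\[
D=\diag\{4,3,6\},\qquad Q=\begin{pmatrix}10&4&8\\1&10&2\\0&1&20\end{pmatrix},\qquad \delta=9,
\]
with Neumann conditions at $0$ and Dirichlet conditions at $L$. The modal condition of \cite{KF} implies $3\pi^2(N+\frac12)^2/L^2>19$, so that design needs $N>0.8L-\frac12$ actuators.

Assumption~\ref{as:coef} holds with $\Lambda=20$. For any $h\in[1/3,e^9]$ and $L=\nu h$, Theorem~\ref{thm:static} uses $12$ actuators per cell, with the same gain in all cells and for all $\nu$. Theorem~\ref{thm:output} uses $6$ actuators and $6$ sensors per cell.

The constants in our proofs are conservative, and some come from compactness arguments. We report no simulations. For a numerical design these constants are not needed. The proof in Appendix~\ref{app:static} shows that any real solution of \eqref{sylv} supported in the cell, with nodes $s_i\le-2$, and any $\alpha>0$ give the rate $\delta$, provided that the inequality \eqref{local} below holds on each cell.

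\section{Conclusion}

For one-dimensional linear cascades, clusters of $2m$ actuators can confine stationary solutions to a single cell. This leads to static state feedback and periodic output feedback that are designed and run cell by cell. Their overshoot is independent of the length of the domain. In the constant-coefficient setting of Section~\ref{sec:limits}, with equal cells and large $\delta$, its logarithm has optimal order. It remains open whether a static decentralized law can attain \eqref{ell} when $\log h$ is much larger than $\delta$, or with fewer than $4m$ actuators per cell.

\appendices

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

Choose $\varepsilon_0=\varepsilon_1/\sqrt{\rho_0}$. Then $\rho\ge\rho_0\ge32$, so all nodes satisfy $s_i\le-2$. Multiplying \eqref{det} by $\beta+1$ gives
\begin{equation}\label{local}
(\beta+1)\|\psi\|^2\le\frac{\|\psi'\|^2}{2\Lambda}+\alpha|\Phi_k^*\psi|^2,\qquad\psi\in H^1(J_k;\mathbb R^m).
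\end{equation}

Let $\Phi$, $Y$ and $\mathcal S$ be the direct sums over the cells of $\Phi_k$, $Y_k$ and $S$. The range of $\Phi$ lies in the domain of $A$, and \eqref{sylv} gives $A\Phi+\cB Y=\Phi\mathcal S$. Set
\[
\Pi=I+\alpha\Phi\Phi^* .
\]
Since $\alpha\Phi^*\Pi^{-1}=(\alpha^{-1}I+\Phi^*\Phi)^{-1}\Phi^*$, the law \eqref{law} reads $u=\alpha Y\Phi^*\Pi^{-1}z$. This feedback is bounded, so the closed loop is well posed. By density, it suffices to consider $z^0$ in the domain of $A$, for which the solution is classical.

Put $\psi=\Pi^{-1}z$. Then $\psi=z-\alpha\Phi\Phi^*\psi$ belongs to the domain of $A$, and
\[
\dot z=A\psi+\alpha(A\Phi+\cB Y)\Phi^*\psi=A\psi+\alpha\Phi\mathcal S\Phi^*\psi .
\]
Consider the Lyapunov functional
\[
V=\langle\Pi^{-1}z,z\rangle=\|\psi\|^2+\alpha|\Phi^*\psi|^2 .
\]
By \eqref{energy} and $s_i\le-2$,
\[
\tfrac12\dot V+V=\langle\dot z,\psi\rangle+V\le(\beta+1)\|\psi\|^2-\frac{\|\psi'\|^2}{2\Lambda}-\alpha|\Phi^*\psi|^2 .
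\]
Summing \eqref{local} over the cells shows that the right side is nonpositive. Since $\|\Pi\|^{-1}\|z\|^2\le V\le\|z\|^2$, we obtain
\[
\|z(t,\cdot)\|\le\|\Pi\|^{1/2}e^{-t}\|z^0\|,\qquad |u(t)|\le\alpha\|Y\|\,\|\Phi\|\,\|z(t,\cdot)\| .
\]

The norm of a direct sum is the largest norm of its blocks. Hence $\|\Phi\|^2\le nG^2$, $\|Y\|^2\le n(1+G^2)$ and $\|\Pi\|\le1+\alpha nG^2$, for any number of cells. Each of $n$, $G$ and $\alpha$ is at most $e^{CH}$ with $C=C(m,\Lambda,\varepsilon)$. This proves \eqref{goal1}, and hence the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:output}}\label{app:output}

Choose $\varepsilon_0$ so that $(\varepsilon_1/\varepsilon_0)^2=e^{3\beta+8}$. The law \eqref{law2} uses only past outputs, so the solution is defined step by step. On $[0,T)$ the input vanishes and $y(t)=\mathcal Ce^{tA}z^0$. Define
\[
\hat z=-\int_0^\tau\tilde K(t')^*y(T-t')\,dt' .
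\]
Then $z(T)-\hat z=\tilde E^*z^0$. By \eqref{energy} and Lemma~\ref{lem:hold}, $\|\hat z\|\le2e^{\beta n}\|z^0\|$.

The input is $u(T+t)=K(t)\hat z$ for $t\in[0,\tau]$, and it vanishes afterwards until time $2T$. Therefore
\[
z(2T)=e^{TA}\big(z(T)-\hat z\big)+E\hat z .
\]
Using Lemma~\ref{lem:hold} again, we get
\[
\|z(2T)\|\le3e^{\beta n}e^{-(\beta+4)n}\|z^0\|\le e^{-2T}\|z^0\| .
\]
On $[0,2T]$, Duhamel's formula and the bound on $K$ give $\|z(t)\|+|u(t)|\le e^{CH}\|z^0\|$. The same argument applies on every later period of length $2T$. Since $T=n\le CH$, estimate \eqref{goal1} follows with a larger $C$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(i) Let $p\ge0$, and let $\psi$ be a unit vector in the domain of $(A^*)^p$ such that
\begin{equation}\label{blind}
\cB^*(A^*)^j\psi=0,\qquad 0\le j<p .
\end{equation}
Take $z^0=\psi$ and a control satisfying \eqref{goal}. The functions $f_j(t)=\langle z(t,\cdot),(A^*)^j\psi\rangle$ tend to zero, and $f_j'=f_{j+1}$ for $j<p$. Integrating $p$ times from infinity gives
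\begin{equation}\label{lower}
1=f_0(0)\le\ell\,\delta^{-p}\|(A^*)^p\psi\| .
\end{equation}

Let $\lambda_j$ and $\varphi_j$ be the eigenvalues and normalized eigenfunctions of $-d^2/dx^2$ under \eqref{common}. The trace inequality and the min-max principle give $-C\le\lambda_j\le(j\pi/L)^2$, uniformly in $L\ge1$. On $\mathbb R^m\varphi_j$, the operator $A^*$ acts as the matrix $Q^\top-\lambda_jD$.

First take $\psi=\col\{0,\dots,0,\varphi_1\}$. By the cascade form, the first component of $(A^*)^j\psi$ vanishes for $j<m-1$. Thus \eqref{blind} holds with $p=m-1$, and \eqref{lower} gives $\ell\ge c\delta^{m-1}$.

Next put $N=\lceil c_1L\sqrt\delta\rceil$. If $c_1$ is small and $\delta_0$ is large, then $|Q^\top-\lambda_jD|\le\delta/e$ for all $j\le N$. The sum of the spaces $\mathbb R^m\varphi_j$, $j\le N$, has dimension $mN$ and is invariant under $A^*$. The norm of $A^*$ on it is at most $\delta/e$. Let $p=\lfloor(mN-1)/r\rfloor\ge mN/r-1$. Conditions \eqref{blind} are $rp<mN$ linear equations, so they have a unit solution in this space. Now \eqref{lower} gives $\ell\ge e^p\ge e^{c_1L\sqrt\delta/r-1}$. Decreasing $c$ completes the proof of (i).

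(ii) Let $q_{i,i}=d_i(2\pi i/h)^2$ and $q_{i+1,i}=1$, and let all other entries vanish. The matrix $D^{-1}Q^\top$ is triangular, with the distinct eigenvalues $(2\pi i/h)^2$, $i=1,\dots,m$. Hence all solutions of $D\psi''+Q^\top\psi=0$ are $h$-periodic. They form a real space of dimension $2m$. Some nonzero solution $\psi$ therefore has its first component orthogonal to the shape functions of the first cell, and so to those of every cell.

Fix a nonzero real $\chi\in C_c^\infty(0,1)$, and set $\phi(x)=\chi(x/L)\psi(x)$ with $L=\nu h$. The function $\chi(x/L)$ varies by $O(1/L)$ on each cell, and its first two derivatives are $O(1/L)$. For large $L$ it follows that
\[
\|\phi\|\ge c\sqrt L,\qquad \|A^*\phi\|+|\cB^*\phi|\le C/\sqrt L ,
\]
with constants independent of $L$. Take $z^0=\phi$ and a control satisfying \eqref{goal}. Since $\delta\ge1$,
\[
\|\phi\|^2=-\int_0^\infty\big(\langle z,A^*\phi\rangle+u^\top\cB^*\phi\big)\,dt\le C\ell\,\|\phi\|/\sqrt L .
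\]
Hence $\ell\ge cL/C$, which proves (ii). \hfill$\blacksquare$

\end{document}
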